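\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\defi}{\equiv}
\newcommand{\be}{\beta}
\newcommand{\s}{\sigma}
\newcommand{\hs}{h_\star}

\begin{document}

\title[A critical field for the Gibbs potential]{A critical field for the Gibbs potential of the SK-model.}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kersting, Kistler, Schertzer and Schmidt proposed to obtain the free energy of the Sherrington-Kirkpatrick model by minimizing a Gibbs potential, expanded to first order, over the variances of the effective fields. The proposal rests on the concavity of a Legendre functional at infinite temperature. We ask for which external fields $h$ it is correct. We prove that this functional is concave at all levels of replica symmetry breaking if and only if $\tanh^2 h\leq 1/3$; sufficiency was known for $h=0$. In this range the truncated Gibbs potential is an upper bound on the free energy in every volume and at every temperature, its infimum is the Parisi value, and the limiting free energy is concave in $\beta^2$ at fixed $h$. In every larger field the bound fails at high temperature, but holds again at low enough temperature. As $|h|\to\infty$, the last failure occurs at $\log\beta=2|h|+O(\log|h|)$.
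\end{abstract}

\maketitle

\section{Introduction}
The Parisi formula \cite{guerra, tala} gives the free energy of the Sherrington-Kirkpatrick (SK) model as an infimum, where classical thermodynamics would lead one to expect a supremum. Kersting, Kistler, Schertzer and Schmidt \cite{kkss} offer an explanation. They couple the spins to Gaussian effective fields and regard the free energy as a function of the variances of these fields, the {\it Legendre functional}. They then expand its Legendre transform, the {\it Gibbs potential}, to first order in the variance of the interaction. The infimum is traced back to the concavity of the Legendre functional at infinite temperature. The outcome is a new functional $G$, and the prediction that $G$ bounds the free energy from above, provided the higher orders can be dropped. This asks for more than Guerra's bound, because $G$ is smaller than the Parisi functional at the same trial parameters.

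The external field $h$ plays no role in this reasoning. Our question is {\it for which fields the reasoning is correct}. As in \cite{kkss}, the field is not multiplied by the inverse temperature $\be$. The answer is governed by the number
\[
\hs\defi \operatorname{artanh}\big(1/\sqrt3\,\big)=0.658\dots
\]
For $|h|\le\hs$ the Legendre functional at infinite temperature is concave for any number of levels of replica symmetry breaking (Theorem \ref{t_conc}). The predicted bound then holds for all $\be$ and in all volumes, with no assumption on the higher orders, and it is sharp in the limit (Theorem \ref{t_weak}). For $|h|>\hs$ the bound is false at small $\be$, where the free energy is the {\it maximum} of the replica symmetric Gibbs potential (Proposition \ref{p_high}). Although it comes from a high temperature expansion, the bound is restored at low temperature: it holds in any field once $\be\ge 576(1+h^2)^2\cosh^2h$, and the exponential order of this threshold is optimal (Theorem \ref{t_low}). The same $\hs$ decides whether the limiting free energy is concave in $\be^2$ (Theorem \ref{t_limit}). By contrast, in any field $h\neq0$ the interacting Legendre functional fails to be concave for suitable finite volumes and couplings (Proposition \ref{p_finite}).

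That concavity fails for $|h|>\hs$ is a short computation, due to Mourrat \cite[Section 6]{mourrat}. That it holds for $h=0$ was proved by Chen, Issa and Mourrat \cite{cim} and by Ho \cite{ho}. To our knowledge the range $0<|h|\le \hs$ was open. We follow the approach of \cite{cim} to the Hessian. The new input is Proposition \ref{p_key}: as a function of the field, the overlap at each level is a convex function of $\tanh^2h$.

Section \ref{s_rs} treats the replica symmetric case, where $\hs$ can be read off. The general case is worked out in Section \ref{s_rsb}. Related work and open points are discussed in Section \ref{s_end}.

\section{Replica symmetry} \label{s_rs}
Let $g_{ij}, g_i$ and $g$ be independent standard Gaussians, and let $E_o$ be the uniform average over $\s\in\{\pm1\}^N$. The SK-Hamiltonian is $H_N(\s)\defi N^{-1/2}\sum_{i<j}g_{ij}\s_i\s_j$. For $\be>0$, $h\in\R$ and $\alpha,q\ge0$, the replica symmetric Legendre functional of \cite{kkss} is
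\begin{equation}\label{leg}
\Phi_{N,\alpha}(q)\defi\frac1N\E\log E_o\exp\Big(\sqrt\alpha\,\be H_N(\s)+\sum_{i\le N}(h+\be\sqrt q\,g_i)\s_i\Big).
\end{equation}
The free energy is $F_N(\be,h)\defi\Phi_{N,1}(0)$, and $F(\be,h)$ denotes its limit. Set
\[
\tau(s)\defi\E\tanh^2(h+\sqrt s\,g),\qquad D\defi\tfrac12(\tanh^2)''=(1-\tanh^2)(1-3\tanh^2).
\]
Gaussian integration by parts gives
\begin{equation}\label{rs2}
\Phi_{N,0}''(q)=-\frac{\be^4}2\tau'(\be^2q),\qquad \tau'(s)=\E D(h+\sqrt s\,g).
\end{equation}
Since $D(h)\ge0$ exactly when $|h|\le\hs$, concavity fails near $q=0$ in any larger field.

The replica symmetric Parisi functional and the first order Gibbs potential are
\begin{align*}
F_{\rm rs}(q)&\defi\E\log\cosh(h+\be\sqrt q\,g)+\frac{\be^2}4(1-q)^2,\\
G_{\rm rs}(q)&\defi F_{\rm rs}(q)-\frac{\be^2}4\big(q-\tau(\be^2q)\big)^2 .
\end{align*}
The second line is the formula of \cite{kkss}, rearranged. As $F_{\rm rs}'(q)=\frac{\be^2}{2}(q-\tau(\be^2q))$, we have
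\begin{equation}\label{grs}
G_{\rm rs}'(q)=\frac{\be^4}2\,\tau'(\be^2q)\,\big(q-\tau(\be^2q)\big).
\end{equation}

\begin{prop}\label{p_high}
Let $|h|>\hs$. There is $\be_0(h)>0$ such that
\[
F(\be,h)=\max_{q\in[0,1]}G_{\rm rs}(q)>\min_{q\in[0,1]}G_{\rm rs}(q)\qquad\text{for }0<\be<\be_0(h).
\]
On this range $F$ is a strictly convex function of $\be^2$.
\end{prop}

\begin{proof}
Choose $\be_0<1/2$ such that $\tau'<0$ on $[0,\be_0^2]$. Then $q-\tau(\be^2q)$ is strictly increasing on $[0,1]$, with a single zero $\hat q\in(0,1)$. By \eqref{grs}, $\hat q$ is the unique maximizer of $G_{\rm rs}$. For $\be<1/2$ the replica symmetric formula $F=F_{\rm rs}(\hat q)$ holds \cite[Chapter 1]{talavol}, and $F_{\rm rs}(\hat q)=G_{\rm rs}(\hat q)$. Finally, with $\gamma=\be^2$,
\[
\frac{dF}{d\gamma}=\frac{1-\hat q^2}4,\qquad \frac{d\hat q}{d\gamma}=\frac{\hat q\,\tau'(\gamma\hat q)}{1-\gamma\tau'(\gamma\hat q)}<0. \qedhere
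\]
\end{proof}

In short:
\begin{center}
{\sf above $\hs$ and at small $\be$, the Gibbs potential must be maximized.}
\end{center}

\section{Replica symmetry breaking} \label{s_rsb}
Each additional level brings a new direction in which concavity could fail, so the admissible range of fields might shrink to $\{0\}$. We shall see that it does not shrink at all.

\subsection{Paths, or: all levels at once}
A {\it path} is a nondecreasing, right-continuous step function $s:[0,1)\to[0,\infty)$. We write $s=s_k$ on $[m_k,m_{k+1})$, where
\[
0=m_0<\dots<m_{K+1}=1,\qquad 0=s_{-1}\le s_0\le\dots\le s_K,\qquad w_k\defi m_{k+1}-m_k .
\]
Integrals without limits are over $[0,1)$. Let $\zeta(t)\defi\sum_{k=0}^K w_k\mathbf 1\{s_k\le t\}$, and let $f(t,x)$ solve the Parisi equation
\begin{equation}\label{pde}
\partial_tf+\tfrac12\big(f''+\zeta (f')^2\big)=0,\qquad f(t,x)=\log\cosh x-\tfrac t2\quad\text{for }t\ge s_K .
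\end{equation}
For functions of $(t,x)$, primes denote derivatives in $x$. Explicitly,
\begin{equation}\label{ch}
f(t,x)=\frac1{m_j}\log\E\exp\big(m_jf(s_j,x+\sqrt{s_j-t}\,g)\big),\qquad t\in[s_{j-1},s_j],
\end{equation}
which is read as a plain expectation when $j=0$. We set
\[
u\defi f',\qquad \chi\defi f'',\qquad L\defi\partial_t+\tfrac12\partial_x^2+\zeta u\,\partial_x .
\]
Thus $L$ is the space-time generator of the diffusion $dX_t=\zeta(t)u(t,X_t)dt+dW_t$ of \cite{ac_unique}. For $t\le s_k$ let
\[
U_k(t,x)\defi\E\big[u(s_k,X_{s_k})^2\,\big|\,X_t=x\big],
\]
so that $LU_k=0$. For $j\le k$ and $t\in[s_{j-1},s_j]$, this is the average of $U_k(s_j,x+\sqrt{s_j-t}\,g)$ under the Gaussian law tilted by the exponential in \eqref{ch}. Finally,
\[
\psi_h(s)\defi f(0,h),\qquad p_k\defi U_k(0,h),
\]
and $p=p_h(s)$ is the step function equal to $p_k$ on $[m_k,m_{k+1})$. Neither $\psi_h(s)$ nor $p_h(s)$ depends on the partition used to write $s$.

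We use the following standard consequences of these formulas. The functions $f$ and $U_k$ are even in $x$. The functions $u$, $U_k$ and all their $x$-derivatives are continuous, are $C^1$ in $t$ away from the $s_j$, and are bounded, locally uniformly in $(s_0,\dots,s_K)$. For a fixed partition, $\psi_h$ and $p_k$ are continuous in $(s_0,\dots,s_K)$, and smooth on the open cone $0<s_0<\dots<s_K$.

Differentiating \eqref{pde}, and using $(L\varphi)'=L\varphi'+\zeta\chi\varphi'$, we get
\begin{equation}\label{ids}
Lu=0,\qquad L\chi=-\zeta\chi^2,\qquad L\chi'=-3\zeta\chi\chi',\qquad L(u^2)=\chi^2 .
\end{equation}
By the first identity $u(t,X_t)$ is a martingale. Hence $|u|\le1$, and $p$ is a path with values in $[0,1]$. By the second and the Feynman-Kac formula, $\chi>0$, so that $u>0$ for $x>0$. We also have
\begin{equation}\label{sumrule}
\chi+\zeta u^2+\sum_{k:\,s_k>t}w_kU_k=1 .
\end{equation}
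Indeed, the left side is bounded and continuous in $t$, is annihilated by $L$ between the $s_j$, and equals $1$ for $t\ge s_K$. Taking $t=0$, respectively $x=0$, gives
\begin{equation}\label{sum2}
\chi(0,h)=1-\int p,\qquad \chi(t,0)\ge\zeta(t).
\end{equation}

For a path $q$, the Legendre functional at infinite temperature is $\psi_h(\be^2q)+\be^2q_K/2$. The second term is linear, so only the concavity of $\psi_h$ is at stake. With $p=p_h(\be^2q)$, the Parisi functional and the first order Gibbs potential are
\begin{align}
\cP(q)&\defi\psi_h(\be^2q)+\frac{\be^2}4\Big(1+\int q^2\Big), \notag\\
G(q)&\defi\Lambda_h(\be^2q)+\frac{\be^2}4\Big(1-\int p^2\Big),\qquad \Lambda_h(s)\defi\psi_h(s)+\frac12\int s\,p_h(s). \label{G}
\end{align}
For constant paths these are $F_{\rm rs}$ and $G_{\rm rs}$. The functional $G_{\rm 1rsb}$ of \cite{kkss} is $G$ at the path with the three values $0,q_0,q_1$, which jumps at their parameters $m_0$ and $m_1$. Completing the square,
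\begin{equation}\label{square}
G(q)=\cP(q)-\frac{\be^2}4\int(q-p)^2 .
\end{equation}
Guerra's bound \cite{guerra} and the Parisi formula \cite{tala} state that, for paths $q$ with values in $[0,1]$,
\begin{equation}\label{parisi}
F_N(\be,h)\le\cP(q)\quad\text{for all }N,\qquad F(\be,h)=\inf_q\cP(q).
\end{equation}

\subsection{Infinite temperature, or: the range of concavity}
The proof applies equally to a class of random fields. A random variable with values in $[0,\infty)$ is {\it unimodal} if it has the law of $x_0+V(\eta-x_0)$, where $x_0\ge0$ is a constant, $\eta\ge0$ is random, and $V$ is uniform on $[0,1]$ and independent of $\eta$. This is Khinchin's form of the usual definition. It covers constants, and the absolute value of any Gaussian variable, centered or not.

\begin{thm}\label{t_conc}
The functional $\psi_h$ is concave on the set of all paths if and only if $|h|\le\hs$. In that case, for all paths $s$ and $\bar s$,
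\begin{equation}\label{tangent}
\psi_h(\bar s)\le\psi_h(s)-\frac12\int p_h(s)\,(\bar s-s).
\end{equation}
More generally, if $h$ is an integrable random variable with $|h|$ unimodal, then $\E\psi_h$ is concave on the set of all paths if and only if $\E D(h)\ge0$.
\end{thm}

Our tool is the following {\it minimum principle}. Let $O$ be $\R$ or $(0,\infty)$. Let $\varphi$ be bounded on $[0,T]\times\overline O$, with the regularity described above, and let $c$ be bounded. If $L\varphi+c\varphi\le0$ in $O$, and $\varphi\ge0$ at time $T$ and on $\partial O$, then $\varphi\ge0$. Indeed, start $X$ at any time $t_0$ and any point of $O$. By It\^o's formula, $\varphi(t,X_t)\exp\int_{t_0}^tc(r,X_r)\,dr$ is a bounded supermartingale until $X$ leaves $O$ or time $T$ is reached. The same argument applies to the wedge $O=\{0<x<y\}$, with $L$ replaced by the generator of two independent copies of $X$,
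\[
L^{(2)}\defi\partial_t+\tfrac12(\partial_x^2+\partial_y^2)+\zeta u(t,x)\partial_x+\zeta u(t,y)\partial_y .
\]

\begin{lem}\label{l_signs}
For $x\ge0$ we have
\begin{equation}\label{signs}
U_k'\ge0,\qquad -2u\chi\le\chi'\le0,\qquad u\le\tanh x .
\end{equation}
Moreover, $\chi+u^2$ and $\chi\cosh^2x$ are nondecreasing in $x\ge0$.
\end{lem}

\begin{proof}
We apply the minimum principle on $(0,\infty)$ to three odd functions. First, $LU_k'+\zeta\chi U_k'=0$, and $U_k'=2u\chi\ge0$ at time $s_k$. Hence $U_k'\ge0$. Second, $-\chi'$ solves the linear equation in \eqref{ids} and is nonnegative for $t\ge s_K$. Hence $\chi'\le0$. Third, $b\defi\chi+u^2$ satisfies $Lb=(1-\zeta)\chi^2$, so
\[
Lb'+\zeta\chi b'=2(1-\zeta)\chi\chi'\le0,
\]
and $b'=0$ for $t\ge s_K$. Hence $b'=\chi'+2u\chi\ge0$.

As $\chi$ is nonincreasing and integrable on $(0,\infty)$, it tends to $0$ at infinity. Since $b$ is nondecreasing and $|u|\le1$, it follows that $b\le1$. Thus $u'\le1-u^2$ with $u(t,0)=0$, which gives $u\le\tanh x$. Finally, $\chi'/\chi\ge-2u\ge-2\tanh x$ says that $\chi\cosh^2x$ is nondecreasing.
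\end{proof}

To compare the shapes of two solutions we use a two-particle determinant, in the manner of Karlin and McGregor \cite{km}.

\begin{lem}\label{l_ratio}
Let $\varphi_1,\varphi_2\ge0$ be bounded and regular as above on $[0,T]\times[0,\infty)$, and vanish at $x=0$. Suppose that $L\varphi_i+c_i\varphi_i=0$ for $x>0$, where $c_1,c_2$ are bounded and $c_1-c_2$ is nondecreasing in $x$. If
\[
\Delta(t,x,y)\defi\varphi_1(t,y)\varphi_2(t,x)-\varphi_1(t,x)\varphi_2(t,y)
\]
is nonnegative on $\{0<x<y\}$ at time $T$, then it is so at all earlier times.
\end{lem}

\begin{proof}
The function $\Delta$ vanishes when $x=0$ and when $x=y$. Omitting $t$,
\[
L^{(2)}\Delta+\big(c_1(y)+c_2(x)\big)\Delta=-\big[(c_1-c_2)(y)-(c_1-c_2)(x)\big]\varphi_1(x)\varphi_2(y)\le0 .
\]
Apply the minimum principle in the wedge.
\end{proof}

The next statement is the heart of the paper. It says that $U_k$ is a convex nondecreasing function of $u^2$, which in turn is a convex increasing function of $\tanh^2$.

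\begin{prop}\label{p_key}
For every path, every $k$ and every $t\le s_k$, the ratios
\[
\frac{U_k'}{(u^2)'}\qquad\text{and}\qquad\frac{(u^2)'}{(\tanh^2)'}
\]
are nonnegative and nondecreasing in $x>0$.
\end{prop}

\begin{proof}
Nonnegativity follows from Lemma \ref{l_signs}. By the same lemma, $\rho\defi-\chi'/u$ lies between $0$ and $2\chi$ for $x>0$, so it is bounded.

We first show that $\rho$ is nonincreasing in $x$. Apply Lemma \ref{l_ratio} with $T=s_K$ and
\[
\varphi_1=u,\quad c_1=0,\qquad\varphi_2=-\chi',\quad c_2=3\zeta\chi .
\]
The difference $c_1-c_2$ is nondecreasing because $\chi'\le0$. Here $\Delta=u(x)u(y)(\rho(x)-\rho(y))$, which is nonnegative at time $T$, where $\rho=2\cosh^{-2}$. This proves the claim.

Differentiating $L(u^2)=\chi^2$, and using $2\chi\chi'=-\rho\,(u^2)'$, we get
\[
L\big((u^2)'\big)+(\zeta\chi+\rho)\,(u^2)'=0 .
\]
Apply Lemma \ref{l_ratio} again, now with $T=s_k$ and
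\[
\varphi_1=U_k',\quad c_1=\zeta\chi,\qquad\varphi_2=(u^2)',\quad c_2=\zeta\chi+\rho .
\]
The difference $c_1-c_2=-\rho$ is nondecreasing, and $\Delta=0$ at time $T$. Hence the first ratio is nondecreasing.

The second ratio is the product of $\chi\cosh^2x$ and $u/\tanh x$. The first factor is positive and nondecreasing by Lemma \ref{l_signs}. The second is the average of the first over $[0,x]$ with weight $\cosh^{-2}$, so it is positive and nondecreasing too.
\end{proof}

We turn to the Hessian. The following argument is that of \cite[Section 2]{cim}, with the field kept. The sign of the mixed derivatives goes back to Panchenko \cite{panch_q}.

\begin{lem}\label{l_hess}
Fix a partition and $h\in\R$. On the open cone, $\partial\psi_h/\partial s_k=-\frac12w_kp_k$, and
\begin{equation}\label{hess}
\sum_{j,k}\frac{\partial^2\psi_h}{\partial s_j\partial s_k}z_jz_k\le-\frac14\sum_kw_k\,U_k''(0,h)\,z_k^2\qquad\text{for all }z\in\R^{K+1}.
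\end{equation}
\end{lem}

\begin{proof}
Raise $s_j$ by a small $\varepsilon>0$, and mark the new objects with a tilde. Then $\zeta-\tilde\zeta=w_j\mathbf 1_{[s_j,s_j+\varepsilon)}$. Subtracting the equations gives
\begin{align*}
L(u-\tilde u)+\zeta\tilde\chi\,(u-\tilde u)&=-(\zeta-\tilde\zeta)\tilde u\tilde\chi,\\
L(f-\tilde f)&=\tfrac12\zeta(u-\tilde u)^2-\tfrac12(\zeta-\tilde\zeta)\tilde u^2 .
\end{align*}
Both differences vanish for large $t$. The first equation shows that $u-\tilde u=O(\varepsilon)$ uniformly, and that $u\ge\tilde u$ for $x\ge0$. The second and It\^o's formula then give $f(0,h)-\tilde f(0,h)=\frac\varepsilon2w_jp_j+o(\varepsilon)$. This is the formula for the gradient.

Let $k>j$. Then $U_k=\tilde U_k$ at time $s_k$, and
\[
L(U_k-\tilde U_k)=-(\zeta u-\tilde\zeta\tilde u)\,\tilde U_k'\le0\qquad\text{on }\R,
\]
because $\zeta u-\tilde\zeta\tilde u$ and $\tilde U_k'$ are odd, and nonnegative for $x\ge0$. Hence $\tilde p_k\le p_k$. The Hessian $A$ of $\psi_h$ is symmetric, so $A_{jk}\ge0$ whenever $j\ne k$.

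Raising all the $s_j$ by $\varepsilon$ inserts an initial time interval of length $\varepsilon$ on which $\zeta=0$. This replaces $p_k$ by $\E U_k(0,h+\sqrt\varepsilon g)$. Hence $\sum_jA_{jk}=-\frac14w_kU_k''(0,h)$. Now \eqref{hess} follows from
\[
\sum_{j,k}A_{jk}z_jz_k=\sum_k\Big(\sum_jA_{jk}\Big)z_k^2-\sum_{j<k}A_{jk}(z_j-z_k)^2 . \qedhere
\]
\end{proof}

For $h=0$ one is done at this point, since $U_k$ has a minimum at the origin. In a field one needs an interval on which $U_k$ is convex, the same for all paths. Proposition \ref{p_key} provides it.

\begin{proof}[Proof of Theorem \ref{t_conc}]
We treat the random case, which contains the deterministic one. If $\E D(h)<0$, then by \eqref{rs2} concavity fails on constant paths near $0$.

Suppose $\E D(h)\ge0$, and let $x_0,\eta$ be as in the definition of unimodality. Fix a path and $k$. By Proposition \ref{p_key}, the ratio $U_k'(0,\cdot)/(\tanh^2)'$ is nonnegative and nondecreasing on $(0,\infty)$. Let $a\ge0$ be its right limit at $x_0$, and put $\varphi\defi U_k'(0,\cdot)-a(\tanh^2)'$. Then $\varphi(x_0)=0$, and $(x-x_0)\varphi(x)\ge0$ for $x\ge0$. Integrating out $V$,
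\[
\E\varphi'(|h|)=\E\,\frac{\varphi(\eta)}{\eta-x_0}\ge0,
\]
where the quotient is read as $\varphi'(x_0)\ge0$ when $\eta=x_0$. As $\varphi'$ is even, this says that
\begin{equation}\label{rows}
\E U_k''(0,h)\ge2a\,\E D(h)\ge0 .
\end{equation}

Now write $s$ and $\bar s$ on a common partition, and add $(k+1)\varepsilon$ to both $s_k$ and $\bar s_k$. The segment between the new paths lies in the open cone. Apply Taylor's formula along it, bound the integral remainder by \eqref{hess}, average over $h$, and use \eqref{rows}. Letting $\varepsilon\to0$ gives \eqref{tangent}, averaged over $h$. So $\E\psi_h$ has at every point an affine majorant which touches it there, and it is concave.
\end{proof}

We can summarize as follows:
\begin{center}
{\sf concavity at all levels is decided by the replica symmetric functional at $q=0$.}
\end{center}

\subsection{Weak fields, or: the Gibbs principle at all temperatures}

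\begin{thm}\label{t_weak}
Let $|h|\le\hs$, $\be>0$ and $N\ge1$. For every path $q$, with $p=p_h(\be^2q)$,
\begin{equation}\label{chain}
F_N(\be,h)\le\cP(p)\le G(q)\le\cP(q).
\end{equation}
Consequently $F(\be,h)=\inf_qG(q)$. For each fixed partition, $G$ and $\cP$ have the same minimum over $0\le q_0\le\dots\le q_K\le1$, and every minimizer of $\cP$ is a minimizer of $G$.
\end{thm}

\begin{proof}
The outer inequalities are \eqref{parisi} and \eqref{square}. By \eqref{tangent} with $s=\be^2q$ and $\bar s=\be^2p$,
\begin{equation}\label{descent}
\cP(p)\le\psi_h(\be^2q)-\frac{\be^2}2\int p\,(p-q)+\frac{\be^2}4\Big(1+\int p^2\Big)=G(q).
\end{equation}
The remaining claims follow from \eqref{chain} and \eqref{parisi}, because $p$ takes values in $[0,1]$ and is a step function on the same partition as $q$.
\end{proof}

This explains why the plots in \cite{kkss}, all drawn at $h=0.2$, show $G_{\rm rs}$ below $F_{\rm rs}$ with the same minimum. It also gives $G$ a meaning. The map $q\mapsto p_h(\be^2q)$ is one iteration of Parisi's self-consistency equations, and by \eqref{square} and \eqref{chain} it lowers $\cP$ by at least $\frac{\be^2}4\int(q-p)^2$. (In optimization, such a step is known as the concave-convex procedure \cite{yr}.) Thus:
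\begin{center}
{\sf for $|h|\le\hs$, the Gibbs potential lies between the values of the Parisi functional\\ before and after one self-consistency step.}
\end{center}

\subsection{Low temperature, or: the Gibbs principle in any field}
For $|h|>\hs$ let
\[
\be_\star(h)\defi\sup\big\{\be>0:\ \inf_qG(q)<F(\be,h)\big\},
\]
which is positive by Proposition \ref{p_high}.

\begin{thm}\label{t_low}
Let $h\in\R$ and $\be\ge576(1+h^2)^2\cosh^2h$. Then $F_N(\be,h)\le G(q)$ for all $N$ and all paths $q$, and $F(\be,h)=\inf_qG(q)$. On the other hand, $\be_\star(h)\ge\cosh^2h$ for all sufficiently large $|h|$. In particular,
\[
\log\be_\star(h)=2|h|+O(\log|h|)\qquad(|h|\to\infty).
\]
\end{thm}

The idea is that $\psi_h$ is concave where the zero-field susceptibility $\chi_0\defi\chi(0,0)$ is small, and that at low temperature $G$ is large everywhere else. We first translate smallness of $\chi_0$ into a convex condition on the path.

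\begin{lem}\label{l_chi}
Let $s$ be a path and $0<\delta<1$.
\begin{itemize}
\item[i)] If $s(\delta^2)\ge\delta^{-2}$, then $\chi_0\le2\delta$.
\item[ii)] If $\chi_0\le\delta^2/2$, then $s(\delta^2)\ge\delta^{-2}$.
\item[iii)] If $3h^2\chi_0\le1$, then $U_k''(0,h)\ge0$ for all $k$.
\end{itemize}
\end{lem}

\begin{proof}
i) We have $\zeta\le\delta^2$ on $[0,\delta^{-2})$. Start $X$ from $X_0=0$. By \eqref{ids}, for $t\le\delta^{-2}$,
\begin{gather*}
\int_0^t\E\chi(r,X_r)^2dr=\E u(t,X_t)^2\le1,\\
\E\chi(t,X_t)=\chi_0-\int_0^t\zeta(r)\,\E\chi(r,X_r)^2dr\ge\chi_0-\delta^2 .
\end{gather*}
Inserting the second line into the first, by Jensen's inequality, gives $\delta^{-2}(\chi_0-\delta^2)_+^2\le1$. Hence $\chi_0\le\delta+\delta^2\le2\delta$.

ii) By Lemma \ref{l_signs}, $\chi+u^2$ has a minimum at $x=0$, so $\chi''(t,0)\ge-2\chi(t,0)^2$. By \eqref{ids},
\[
\partial_t\chi(t,0)=-\tfrac12\chi''(t,0)-\zeta(t)\chi(t,0)^2\le\chi(t,0)^2 .
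\]
Hence $1/\chi(t,0)\ge1/\chi_0-t>\delta^{-2}$ for $t<\delta^{-2}$. By \eqref{sum2}, $\zeta(t)<\delta^2$ for such $t$. Since $\zeta(s(\delta^2))\ge\delta^2$, the claim follows.

iii) By evenness and continuity it suffices to consider $h>0$. By Lemma \ref{l_signs}, at the point $(0,h)$ we have $\chi+u^2\ge\chi_0$ and $0\le u\le\chi_0h$, and
\[
\tfrac12(u^2)''=\chi^2+u\chi'\ge\chi\,(\chi-2u^2)\ge\chi\,(\chi_0-3\chi_0^2h^2)\ge0 .
\]
By Proposition \ref{p_key}, $U_k'$ is the product of $(u^2)'\ge0$ and a nonnegative nondecreasing function. So $U_k''\ge0$ at this point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_low}]
Put $\delta\defi1/(6(1+h^2))$. The assumption then reads $\be\ge16\delta^{-2}\cosh^2h$. Let $\cC$ be the set of paths with $s(\delta^2)\ge\delta^{-2}$. It is convex, and stable under adding a path. On $\cC$ we have $U_k''(0,h)\ge0$, by parts i) and iii) of Lemma \ref{l_chi}. The last paragraph of the proof of Theorem \ref{t_conc} therefore shows that \eqref{tangent} holds for $s,\bar s\in\cC$.

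We need two rough bounds. First, $\E\max_\s H_N\le N\sqrt{\log2}$ by the Gaussian maximal inequality, so $F_N\le|h|+\be\le2\be$. Second, for every path $s$,
\begin{equation}\label{lam}
\Lambda_h(s)\ge\Lambda_0(s)\ge0 .
\end{equation}
Here the first inequality holds because $f$ and $U_k$ are nondecreasing in $|x|$. The second is \eqref{tangent} in zero field with $\bar s=0$, as $\psi_0(0)=0$.

Fix $q$, and let $s=\be^2q$ and $p=p_h(s)$. If $G(q)\ge2\be$, then $F_N\le G(q)$. Otherwise \eqref{sum2}, \eqref{G} and \eqref{lam} give
\[
\chi(0,h)=1-\int p\le1-\int p^2\le\frac8\be\le\frac{\delta^2}{2\cosh^2h}.
\]
Since $\chi\cosh^2x$ is nondecreasing in $|x|$, we get $\chi_0\le\delta^2/2$. So $s\in\cC$ by Lemma \ref{l_chi} ii). Since $p$ is nondecreasing,
\[
\delta^2\big(1-p(\delta^2)\big)\le1-\int p\le\delta^2/2 .
\]
Thus $\be^2p(\delta^2)\ge\be^2/2\ge\delta^{-2}$, and $\be^2p\in\cC$ as well. So \eqref{descent} is valid, and $F_N\le\cP(p)\le G(q)$. Together with \eqref{square} and \eqref{parisi} this gives $F=\inf G$.

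For the lower bound on $\be_\star$, take $\be=\cosh^2h$. The zero path has
\[
G(0)=\log\cosh h+\frac{\be^2}4(1-\tanh^4h)\le|h|+\frac\be2 .
\]
To bound $F$ from below, choose $\s_1=1$, and successively $\s_j=\operatorname{sign}\sum_{i<j}g_{ij}\s_i$. Then $\E H_N(\s)=N^{-1/2}\sum_{j\le N}\sqrt{2(j-1)/\pi}$. In the partition function, keep only one of $\pm\s$, chosen so that $h\sum_i\s_i\ge0$. This gives
\[
F(\be,h)\ge\tfrac23\sqrt{2/\pi}\;\be-\log2\ge0.53\,\be-\log2,
\]
which exceeds $G(0)$ when $|h|$ is large.
\end{proof}

Together with Proposition \ref{p_high}:
\begin{center}
{\sf above $\hs$, minimizing the Gibbs potential is wrong for small $\be$ and right for large $\be$.}
\end{center}

\subsection{Interacting spins, or: infinite versus finite volume}
It remains to discuss the concavity of \eqref{leg} when $\alpha>0$. In the limit it is no harder to treat all mixed models. Let $\xi(r)=\sum_{n\ge1}c_nr^n$, with $c_n\ge0$ and $\sum_n2^nc_n<\infty$. Let $\mathcal F(\xi,h)$ be the limiting free energy, in the field $h$, of the centered Gaussian Hamiltonian with covariance $N\xi(R_{12})$, where $R_{12}$ is the overlap of two configurations. The Parisi formula \cite{tala, panch_mixed} reads
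\begin{equation}\label{mixed}
\mathcal F(\xi,h)=\inf_q\Big\{\psi_h\big(\xi'(q)\big)+\frac12\int\big(\xi(1)+q\xi'(q)-\xi(q)\big)\Big\},
\end{equation}
the infimum being over paths with values in $[0,1]$.

\begin{thm}\label{t_limit}
If $|h|\le\hs$, then for every such $\xi$,
\begin{equation}\label{hopf}
\mathcal F(\xi,h)=\inf_s\Big\{\Lambda_h(s)+\frac12\int\big(\xi(1)-\xi(p_h(s))\big)\Big\},
\end{equation}
the infimum being over all paths, and $\mathcal F$ is concave in $\xi$. For $h\in\R$, the following are equivalent:
\begin{itemize}
\item[i)] $|h|\le\hs$;
\item[ii)] $(\alpha,q)\mapsto\lim_N\Phi_{N,\alpha}(q)$ is concave on $[0,\infty)^2$;
\item[iii)] $F(\be,h)$ is a concave function of $\be^2\in(0,\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
Given $s$, take $q=p_h(s)$ in \eqref{mixed} and apply \eqref{tangent} with $\bar s=\xi'(q)$. This gives $\le$ in \eqref{hopf}. Given $q$, take $s=\xi'(q)$ in \eqref{hopf} and put $p=p_h(s)$. Convexity of $\xi$ on $[0,1]$ gives $p\xi'(q)-\xi(p)\le q\xi'(q)-\xi(q)$, and hence the reverse inequality. The right side of \eqref{hopf} is an infimum of affine functions of $\xi$, so it is concave.

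The limit of \eqref{leg} is $\mathcal F(\xi,h)$ with $\xi(r)=\be^2qr+\alpha\be^2r^2/2$. So i) implies ii) and iii). If $|h|>\hs$, then ii) fails by \eqref{rs2}, and iii) fails by Proposition \ref{p_high}.
\end{proof}

Since $F$ is differentiable in $\be$ \cite{panch_diff}, we have $\partial F/\partial(\be^2)=\frac14(1-\lim_N\E\langle R_{12}^2\rangle)$, where $\langle\cdot\rangle$ is the Gibbs average. So the limiting mean square overlap is nondecreasing in $\be$ on all of $(0,\infty)$ exactly when $|h|\le\hs$. In a larger field it decreases for small $\be$. It is nondecreasing again in the range of Theorem \ref{t_low}, where $F$ is an infimum over $s$ of affine functions of $\be^2$.

The concavity in Theorem \ref{t_limit} does not hold volume by volume, however weak the field.

\begin{prop}\label{p_finite}
Let $h\ne0$ and $\be>0$. For every sufficiently large odd $N$ there is $\alpha_0$ such that $\Phi_{N,\alpha}$ is not concave on $[0,1]$ for $\alpha\ge\alpha_0$.
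\end{prop}

\begin{proof}
We may assume $h>0$. Almost surely $H_N$ has exactly two maximizers $\pm\s^*$, and by gauge symmetry this pair is uniformly distributed. Let $S_N$ be a sum of $N$ independent fair signs. By dominated convergence, as $\alpha\to\infty$,
\[
N\Phi_{N,\alpha}(q)-\sqrt\alpha\,\be\,\E\max_\s H_N\longrightarrow(1-N)\log2+\E\log\cosh\big(hS_N+\be\sqrt{Nq}\,g\big).
\]
The second derivative of the limit at $q=0$ is $-\frac12N^2\be^4\,\E D(hS_N)$. Pointwise limits of concave functions are concave, so it suffices to show that $\E D(hS_N)<0$.

For odd $N$ and odd $n$, the ratio $\PP(S_N=n)/\PP(S_N=1)$ is at most $1$, and tends to $1$ as $N\to\infty$. The Fourier transform of $D=-\frac12(\cosh^{-2})''$ is $\pi\omega^3/(2\sinh(\pi\omega/2))$. Dominated convergence and Poisson summation therefore give
\[
\lim_{N\text{ odd}}\frac{\E D(hS_N)}{\PP(S_N=1)}=\sum_{n\text{ odd}}D(nh)=\frac{\pi^4}{2h^4}\sum_{j\ge1}\frac{(-1)^jj^3}{\sinh(\pi^2j/(2h))}.
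\]
If $h>1$, every term of the first sum is negative. If $h\le1$, the ratio of consecutive terms of the second sum is at most $8e^{-\pi^2/2}<1$ in absolute value, so the sum has the sign of its first term. In both cases the limit is negative.
\end{proof}

\section{Conclusion and outlook} \label{s_end}
Concavity in the variances entered the subject with a conjecture of Guerra, proved by Auffinger and Chen \cite{ac}: in zero field the free energy is concave in $\be^2$. They report numerical evidence that this fails in a field which is not scaled with $\be$. By Theorem \ref{t_limit} it survives for all mixtures up to $\hs$, and for the SK-model no further. The authors of \cite{kkss} wonder how their construction relates to \cite{ac}. Formula \eqref{hopf} gives one link: at fixed effective fields the Gibbs potential is affine in $\be^2$, and for $|h|\le\hs$ the free energy is the lower envelope of these lines.

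In the Hamilton-Jacobi approach, $G$ is the functional of the Hopf formula, evaluated at the gradient of the initial condition. The use of the tangent inequality in \eqref{descent} is as in \cite{cim}. Boursier and Mourrat \cite{bm} deal with external fields by fixing the magnetization: they prove that $\inf_h\{\psi_h(s)-h\mu\}$ is concave in $s$ for every $\mu\in[-1,1]$, and deduce the free energy of non-convex multi-species models. Returning to a fixed field requires a supremum over $\mu$, which does not preserve concavity in general. Theorem \ref{t_conc} says exactly when it does. Sign and monotonicity properties of the derivatives of the Parisi solution, of the kind used in Lemma \ref{l_signs}, also drive the work of Lopatto \cite{lopatto}. In particular the inequality $\chi'\le0$ is known; see \cite[Lemma 5.4]{pei} and the references there. Without a deterministic field, concavity in the variances holds even in finite volume; see \cite[Lemma 1.1]{dyson} and the source quoted there. Proposition \ref{p_finite} shows that this does not extend to any $h\neq0$.

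Some questions remain. For $|h|>\hs$ we have not shown that the values of $\be$ at which the Gibbs principle fails form an interval, and we have located $\be_\star(h)$ only up to a polynomial factor. For random fields of arbitrary law, we do not know whether concavity on constant paths implies concavity on all paths. Finally, our bounds bypass the higher orders of the expansion in \cite{kkss}, and say nothing about its convergence.

\end{document}
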